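# Capacitated Location on a Line with Many Demand Scenarios

Claude

*Autonomous unpublished manuscript*

*This paper studies capacitated facilities on a line that are located once and must then serve any one of a list of demand scenarios. Demand may be split, and may be left unserved at a penalty. Suppose that the facilities have a common capacity and that, within each scenario, the customer intervals are non-nested and the unit contributions are Monge and single-peaked. We show that expected profit can then be maximized (i) by one minimum cut in a network whose size is linear in the capacity and in the total number of customers, and (ii) in strongly polynomial time for arbitrary demands. The optimal profit is concave in the number of facilities, and optimal locations for successive numbers can be chosen to interlace. If, in addition, contributions are returns less production costs, the problem with independent, polynomially bounded random demands is also solvable exactly in polynomial time. The assumptions are tight. The problem becomes strongly NP-hard if any two distinct capacities are allowed, or if we admit the translates of any one fixed pattern of intervals and contributions that violates the other assumptions.*

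A facility is built once, but the demand it serves changes from day to day. MIRCHANDANI, KOHLI and TAMIR (1996) study capacitated location on a line when demand is known and each customer must be served from within its own interval. Each of their applications raises a further question when demand varies:

- *Delivery timetables.* A retailer fixes the departure times of identical vans for a season. The orders and their time windows differ every day. Which timetable is best on average?
- *Rest areas.* The same rest areas serve weekday, weekend and holiday traffic. Where should they be built?
- *Transformers.* The townships along a power line reach their peak loads in different seasons. How many transformers are worth installing, and where?

In these examples, all "scenarios" share the locations, while the allocation of customers is redone for each one. The dynamic programs for a single scenario sweep the line and record how far service has progressed. With $S$ scenarios this record has $S$ components, and the recursion becomes exponential in $S$. We ask when the problem is nevertheless tractable.

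This paper shows that the answer depends on the non-nestedness assumption of Mirchandani, Kohli and Tamir. We call a scenario *regular* if its intervals are non-nested and its contributions are Monge and single-peaked. For equal capacities and regular scenarios, we first reduce the problem to a minimum cut. We then derive a strongly polynomial algorithm, a law of diminishing returns, and an exact algorithm for a model with independent demands. Finally, we prove that two capacities, or the translates of any one irregular pattern, make the problem strongly NP-hard. The smallest case of nesting, an interval of one site in the middle of an interval of three, is already enough.

## 1. LITERATURE REVIEW

FOR ONE SCENARIO, Mirchandani, Kohli and Tamir (1996) maximize the profit from $q$ facilities in $O(qmn\min(C_{\max},n))$ time. Here there are $m$ sites, $n$ unit-demand customers with non-nested intervals, and capacities of at most $C_{\max}$. Their algorithm is pseudo-polynomial for general demands. EVEN et al. (2008) solve the unit-demand cover problem with fixed costs in polynomial time for arbitrary intervals and capacities, and RAWITZ and SHAHAR (2012) extend this result to a circle. Thus neither nesting nor unequal capacities make that problem hard.

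PAUL and WILLIAMSON (2020) give a dynamic program and an approximation scheme for capacitated location with Monge costs. AGEEV, GIMADI and KUROCHKIN (2009) give a polynomial algorithm for equal capacities, arbitrary demands and distance costs on a path, and TSIDULKO (2026) does so for soft capacities. All of these papers treat a single demand vector.

General capacitated location with stochastic demand has been solved by branch and cut (LAPORTE, LOUVEAUX and VAN HAMME, 1994). On the line, FOTAKIS et al. (2021) give a polynomial algorithm for a multiperiod problem with movable but uncapacitated facilities. We know of no earlier polynomial exact algorithm for capacitated location on a line with an unbounded number of scenarios.

The property behind our algorithms is known as multimodularity (HAJEK, 1985) or, in cumulative variables, L-convexity (MUROTA, 2003). It has been used in open-loop queueing control (ALTMAN, GAUJAL and HORDIJK, 2003), inventory theory (ZIPKIN, 2008; LI and YU, 2014) and appointment scheduling (BEGEN and QUEYRANNE, 2011). Our contribution is to establish it, through an explicit formulation, for location with optimal reallocation, and to identify the limits of the resulting tractable class.

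Several of our tools are standard. The passage from difference constraints to a cut follows HOCHBAUM and NAOR (1994) and ISHIKAWA (2003). Our concavity theorem is a capacitated, many-scenario counterpart of the theorem of AGGARWAL, SCHIEBER and TOKUYAMA (1994) on $k$-link paths. The idea of deriving hardness from any single violation of submodularity is that of COHEN et al. (2004). Hardness caused by two different step sizes also appears in BODIRSKY et al. (2016).

## 2. EQUAL CAPACITIES AND REGULAR SCENARIOS

LET $u_1<\dots<u_m$ be the potential sites, which we refer to by their indices. A facility at site $i$ has fixed cost $f_i\ge0$. Until Section 4, every facility has the same integral capacity $C\ge 1$. Scenario $s=1,\dots,S$ has a weight $\omega_s\ge0$, such as a probability, and its own list of customers. We omit the index $s$ when discussing one scenario.

Customer $j$ has an integral demand $d_j\ge0$ and can be served by one or more sites in its interval $M^j=\{l_j,\dots,r_j\}$. A unit served from site $i$ yields a contribution $c_{ij}$, and a unit not served incurs a penalty $h_j$. Put $w_{ij}=c_{ij}+h_j$. If site $i$ offers $x_i$ units of capacity, the profit of the scenario is $V(x)-\sum_jh_jd_j$, where

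$$V(x)=\max\Big\{\sum_j\sum_{i\in M^j}w_{ij}z_{ij}\;:\;\sum_i z_{ij}\le d_j,\ \ \sum_j z_{ij}\le x_i,\ \ z\ge0\Big\},$$

and $z_{ij}=0$ for $i\notin M^j$. For integral $x$, this transportation problem has an integral optimal solution. We denote the following problem by Problem PS:

*Open at most $q\le m$ facilities, at most one per site, so as to maximize the weighted sum of the scenario profits less the fixed costs.*

REGULARITY ASSUMPTION. *The customers of each scenario can be indexed so that:*

*(R1) $l_j\le l_k$ and $r_j\le r_k$ whenever $j<k$.*

*(R2) $c_{i+1,j}-c_{ij}\le c_{i+1,k}-c_{ik}$ whenever $j<k$ and $i,i+1\in M^j\cap M^k$.*

*(R3) On $M^j$, the sequence $c_{ij}$ is nondecreasing up to some peak site $\pi_j$ and nonincreasing after it.*

Condition (R1) is non-nestedness, and (R2) is the Monge condition of HOFFMAN (1963) for maximization. Returns and penalties are unrestricted, and no relation between different scenarios is required. A regular indexing, if one exists, is found by sorting lexicographically on

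$$(l_j,\ r_j,\ c_{r_j,j}-c_{l_j,j}).\tag{1}$$

Indeed, every regular indexing is sorted in this way, and by (R2) customers that tie have the same increments.

Two examples are worth noting. The first is $c_{ij}=\rho_j-p_i$ with non-nested intervals, where $\rho_j$ is a return and the production cost $p_i$ is *valley-shaped* (nonincreasing, then nondecreasing) on each interval. The second is $c_{ij}=\rho_j-\varphi(u_i-v_j)$, where $\varphi$ is a convex transportation cost and customers at points $v_j$ have a common service radius.

We first rewrite $V(x)$ for one regular scenario with $n$ customers. Let $X_0\le X_1\le\dots\le X_m$ be any integers with $X_i-X_{i-1}=x_i$. Number the units of capacity at site $i$ by $X_{i-1}+1,\dots,X_i$, and call them *slots*. A *layout* is a sequence of integers satisfying

$$\alpha_1\le\beta_1\le\alpha_2\le\dots\le\alpha_n\le\beta_n,\qquad X_{l_j-1}\le\alpha_j,\quad\beta_j\le X_{r_j},\quad\beta_j\le\alpha_j+d_j.\tag{2}$$

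It gives slots $\alpha_j+1,\dots,\beta_j$ to customer $j$. Its *value* is the objective value of this feasible allocation. We set $\beta_0=X_0$ and $\alpha_{n+1}=X_m$.

LEMMA 1. *Some layout has value $V(x)$.*

*Proof.* Among the integral optimal allocations, choose one that maximizes $\sum ijz_{ij}$. Suppose $z_{i'j}>0$ and $z_{ik}>0$ with $i<i'$ and $j<k$. By (R1), both sites lie in both intervals. By (R2), interchanging one unit does not lower the value, yet it raises $\sum ijz_{ij}$. Hence no such pair exists. Handing out the slots of each site in customer order gives an optimal allocation in which every slot of $j$ precedes every slot of $k$ whenever $j<k$.

Among such allocations, minimize the sum, over served customers, of last slot minus first slot. A slot that lies between two slots of $j$ and does not belong to $j$ is idle. By (R3), it is worth at least as much to $j$ as one of $j$'s two end slots, and exchanging the two would reduce the sum. Each served customer therefore has consecutive slots, which define $\alpha_j$ and $\beta_j$.

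For the unserved customers, in increasing order, put $\alpha_j=\beta_j=\max(\beta_{j-1},X_{l_j-1})$. By (R1) and induction, this number is at most $X_{r_j}$, and at most $\alpha_k$ for the next served customer $k$. Thus (2) holds. ∎

The constraints (2) involve only differences of two variables. The value of a layout, however, need not be concave in these variables. We replace it by a concave lower bound that is exact at an optimum.

Write $y^+=\max(y,0)$. Let $g$ be the largest of the numbers $|c_{i+1,j}-c_{ij}|$ with $i,i+1\in M^j$, or $0$ if there are none. For $1\le i<m$, define

$$(a_{ij},b_{ij})=\begin{cases}(0,\ g),& i<l_j,\\ \big((c_{ij}-c_{i+1,j})^+,\ (c_{i+1,j}-c_{ij})^+\big),& l_j\le i<r_j,\\ (g,\ 0),& i\ge r_j.\end{cases}$$

Fix $i$. As $j$ increases, (R1) shows that the three cases occur in the order third, second, first. Together with (R2), this shows that $a_{ij}$ is nonincreasing and $b_{ij}$ is nondecreasing in $j$. With $a_{i,n+1}=b_{i0}=0$, we therefore have

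$$A_{ij}=a_{ij}-a_{i,j+1}\ge0,\qquad B_{ij}=b_{ij}-b_{i,j-1}\ge0.$$

Let $W_j=w_{\pi_j,j}$, and define

$$\Phi(X,\alpha,\beta)=\sum_jW_j(\beta_j-\alpha_j)-\sum_{i=1}^{m-1}\sum_j\Big[A_{ij}(\beta_j-X_i)^++B_{ij}(X_i-\alpha_j)^+\Big].\tag{3}$$

LEMMA 2. *$V(x)$ is the maximum of $\Phi(X,\alpha,\beta)$ over all layouts.*

*Proof.* For a slot $t$, put

$$R_j(t)=\sum_{i:\,X_i<t}a_{ij},\qquad L_j(t)=\sum_{i:\,X_i\ge t}b_{ij}.$$

By (R3), $a_{ij}=0$ for $i<\pi_j$ and $b_{ij}=0$ for $i\ge\pi_j$. If $t$ belongs to site $i_0$, then $X_i<t$ exactly when $i<i_0$. For $i_0\in M^j$, telescoping from the peak therefore gives $w_{i_0j}=W_j-R_j(t)-L_j(t)$.

Since $(\beta_0-X_i)^+=(X_i-\alpha_{n+1})^+=0$, summation by parts gives

$$\sum_{i,j}A_{ij}(\beta_j-X_i)^+=\sum_{i,j}a_{ij}\big[(\beta_j-X_i)^+-(\beta_{j-1}-X_i)^+\big]=\sum_j\ \sum_{\beta_{j-1}<t\le\beta_j}R_j(t),$$

$$\sum_{i,j}B_{ij}(X_i-\alpha_j)^+=\sum_{i,j}b_{ij}\big[(X_i-\alpha_j)^+-(X_i-\alpha_{j+1})^+\big]=\sum_j\ \sum_{\alpha_j<t\le\alpha_{j+1}}L_j(t).$$

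The value of a layout thus exceeds $\Phi$ by

$$E=\sum_j\Big[\sum_{\beta_{j-1}<t\le\alpha_j}R_j(t)+\sum_{\beta_j<t\le\alpha_{j+1}}L_j(t)\Big]\ge0.$$

It remains to find a layout of value $V(x)$ with $E=0$. Among the layouts of value $V(x)$, which exist by Lemma 1, choose one that minimizes

$$\sum_j\big[(\alpha_j-X_{\pi_j})^++(X_{\pi_j-1}-\beta_j)^+\big].\tag{4}$$

Suppose $R_j(t)>0$ for some $t$ with $\beta_{j-1}<t\le\alpha_j$. Then $X_i<t$ for some $i\ge\pi_j$, so $\alpha_j>\max(\beta_{j-1},X_{\pi_j})$. Subtracting one from both $\alpha_j$ and $\beta_j$ preserves (2). If $j$ is served, it trades slot $\beta_j$ for slot $\alpha_j$. Both lie to the right of its peak, so the value does not fall. But (4) falls by one, a contradiction.

Similarly, suppose $L_j(t)>0$ for some $t$ with $\beta_j<t\le\alpha_{j+1}$. Then $\beta_j<\min(\alpha_{j+1},X_{\pi_j-1})$. Adding one to $\alpha_j$ and $\beta_j$ moves customer $j$ toward its peak from the left and gives the same contradiction. Hence $E=0$. ∎

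We now combine the scenarios. Let $Y_i$ be the number of facilities opened at sites $1,\dots,i$. Because capacities are equal, we may take $X_i=CY_i$. By Lemma 2, Problem PS is equivalent to the integer program

$$\text{minimize}\quad\sum_if_i(Y_i-Y_{i-1})-\sum_s\omega_s\Phi^s(CY,\alpha^s,\beta^s)\tag{5}$$

subject to $Y_0=0$, $Y_m\le q$, $Y_{i-1}\le Y_i\le Y_{i-1}+1$, and (2) for every scenario.

Each $Y_i$ ranges over $0,\dots,q$, and each $X_i$, $\alpha_j^s$ and $\beta_j^s$ over $0,\dots,qC$. Apart from these ranges and $Y_0=0$, every constraint has the form $\xi\le\eta+\kappa$ for variables $\xi,\eta$ and an integer $\kappa\ge0$. Every term of (5) is either linear in one variable or of the form $\gamma(\xi-\eta)^+$ with $\gamma\ge0$. Algorithm CUT solves this program. In its description, $t$ runs over the positive values in the range of $\xi$.

**CUT**

*Nodes:* Create a source, a sink, and a node $[\xi\ge t]$ for each variable $\xi$ among the $Y_i,\alpha^s_j,\beta^s_j$. The symbol $[X_i\ge t]$ denotes the node $[Y_i\ge\lceil t/C\rceil]$. Identify $[Y_0\ge t]$ with the sink. A symbol with a nonpositive threshold denotes the source.

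*Constraint arcs:* Add arcs of infinite capacity from $[\xi\ge t]$ to $[\xi\ge t-1]$. For each constraint $\xi\le\eta+\kappa$, add arcs of infinite capacity from $[\xi\ge t]$ to $[\eta\ge t-\kappa]$.

*Cost arcs:* For each term $\gamma(\xi-\eta)^+$, add arcs of capacity $\gamma$ from $[\xi\ge t]$ to $[\eta\ge t]$. For each term $\gamma\xi$, add arcs of capacity $|\gamma|$ from $[\xi\ge t]$ to the sink if $\gamma>0$, and from the source to $[\xi\ge t]$ if $\gamma<0$.

*Termination:* Find a minimum cut. Set each variable equal to the number of its nodes on the source side.

A cut has finite capacity exactly when its source side consists of the true statements about some feasible solution. Such a cut contains $(\xi-\eta)^+$ of the arcs for a term $\gamma(\xi-\eta)^+$. The arcs for a linear term contribute $\gamma\xi$ plus a constant. The capacity of the cut therefore equals (5) up to a constant. Counting nodes and arcs, we obtain the following theorem.

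THEOREM 3. *Suppose that capacities are equal and that the scenarios are regular and contain $n\ge1$ customers in all. Then Problem PS reduces to one minimum cut in a network with $O(q(m+nC))$ nodes and $O(qmnC)$ arcs. If each customer's contribution is constant on its interval, $O(q(m+nC))$ arcs suffice.*

The last statement holds because all $A_{ij}$ and $B_{ij}$ then vanish. We may always replace $C$ by the largest total demand of a scenario if that is smaller. For unit demands the network thus has $O(qmn\min(C,n))$ arcs. This matches the time bound of the one-scenario dynamic program, regardless of how many scenarios there are.

The construction also accommodates the moving costs of Fotakis et al. (2021). Regard the scenarios as periods, each with its own vector $Y^s$ and with $Y^s_m=q$. The total distance that the facilities move between consecutive periods is $\sum_{i<m}(u_{i+1}-u_i)|Y^s_i-Y^{s+1}_i|$. This is a sum of terms $\gamma(\xi-\eta)^+$, so the capacitated relocation problem with regular periods is a minimum cut as well.

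## 3. ARBITRARY DEMANDS AND INDEPENDENT DEMANDS

WE NOW REMOVE the dependence of the running time on $C$. Call $Y\in\mathbb Z^{m+1}$ a *plan* if every difference $y_i=Y_i-Y_{i-1}$ is $0$ or $1$. We do not require $Y_0=0$. Up to a constant, the profit of a plan is

$$F(Y)=\sum_s\omega_sV^s(Cy)-\sum_if_iy_i.$$

The plan $Y+\mathbf 1$ opens the same $Y_m-Y_0$ facilities as $Y$, so $F(Y+\mathbf 1)=F(Y)$. Let $\vee$ and $\wedge$ denote the componentwise maximum and minimum.

LEMMA 4. *Suppose that capacities are equal and scenarios are regular. If $Y$ and $Y'$ are plans, then so are $Y\vee Y'$ and $Y\wedge Y'$, and*

$$F(Y\vee Y')+F(Y\wedge Y')\ge F(Y)+F(Y').$$

*Proof.* Constraints of the form $\xi\le\eta+\kappa$ are preserved by $\vee$ and $\wedge$, which proves the first claim. In each scenario, take layouts that maximize $\Phi$ for $CY$ and for $CY'$. Their maximum is a layout for $CY\vee CY'=C(Y\vee Y')$, and their minimum is a layout for $C(Y\wedge Y')$.

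Passing to the maximum and the minimum leaves the sum of the two values of each linear term unchanged. For the other terms of (3), we have

$$\big((\xi\vee\xi')-(\eta\vee\eta')\big)^++\big((\xi\wedge\xi')-(\eta\wedge\eta')\big)^+\le(\xi-\eta)^++(\xi'-\eta')^+.$$

To see this, assume $\xi\ge\xi'$. If $\eta\ge\eta'$, the two sides are equal. Otherwise the two arguments on the left lie between those on the right and have the same sum, and convexity applies. Lemma 2 completes the proof. ∎

We use the following published result (GRÖTSCHEL, LOVÁSZ and SCHRIJVER, 1988; SCHRIJVER, 2000). Let a family of subsets of a finite ground set be closed under union and intersection. Suppose we know its smallest and largest members and, for each element, the smallest member containing it. Then a submodular function on the family, given by an evaluation oracle, can be minimized in strongly polynomial time.

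THEOREM 5. *With equal capacities and regular scenarios, Problem PS can be solved in strongly polynomial time for arbitrary demands.*

*Proof.* Represent a plan with $Y_0=0$ and $Y_m\le q$ by the set $\{(i,k):1\le k\le Y_i\}$. Union and intersection correspond to $\vee$ and $\wedge$, so $-F$ is submodular on this family by Lemma 4. The smallest member is empty. The largest opens sites $1,\dots,q$ and has at most $mq$ elements. The smallest member containing $(i,k)$ opens sites $i-k+1,\dots,i$. Evaluating $F$ requires $S$ transportation problems, each solvable in strongly polynomial time (ORLIN, 1993). ∎

Lemma 4 also describes how the solution changes with the number of facilities. Let $\Pi(k)$ be the largest value of $F$ over plans with exactly $k$ facilities.

THEOREM 6. *With equal capacities and regular scenarios, the following two properties hold.*

*Property 1. For $0<k<m$, $\ \Pi(k+1)-\Pi(k)\le\Pi(k)-\Pi(k-1)$.*

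*Property 2. If sites $i_1<\dots<i_k$ are optimal for $k<m$ facilities, then some optimal sites $i'_1<\dots<i'_{k+1}$ for $k+1$ facilities satisfy $i'_1\le i_1\le i'_2\le\dots\le i_k\le i'_{k+1}$.*

*Proof.* Normalize the optimal plans so that their first entry is $0$. Let $Y$ and $Y'$ be optimal for $k-1$ and $k+1$ facilities. The plan $(Y+\mathbf 1)\wedge Y'$ runs from $0$ to $k$, and $(Y+\mathbf 1)\vee Y'$ runs from $1$ to $k+1$. Both open $k$ facilities, so Lemma 4 gives $2\Pi(k)\ge\Pi(k-1)+\Pi(k+1)$.

For Property 2, let $Y$ be the given plan and let $Y'$ be optimal for $k+1$ facilities. The plans $Y\wedge Y'$ and $Y''=Y\vee Y'$ open $k$ and $k+1$ facilities, so Lemma 4 shows that $Y''$ is optimal. Likewise, $(Y+\mathbf 1)\vee Y''$ and $Y^*=(Y+\mathbf 1)\wedge Y''$ open $k$ and $k+1$ facilities, so $Y^*$ is optimal. It satisfies $Y\le Y^*\le Y+\mathbf 1$, which gives the stated interlacing. ∎

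Theorem 5 uses the list of scenarios only to evaluate $F$. We next treat a case in which the list is exponentially long. For example, each of $n$ customers may place an order independently with its own probability, which gives $2^n$ scenarios.

THEOREM 7. *Suppose that capacities are equal, the intervals are non-nested, and $c_{ij}=\rho_j-p_i$, where $p$ is valley-shaped on each interval. Let the demands be independent, with given rational distributions on $\{0,\dots,\Delta\}$, and let allocation take place after the demands are observed. Then a set of at most $q$ facilities with maximum expected profit can be found in time polynomial in $\Delta$ and the input length.*

*Proof.* Every realization is a regular scenario, so Lemma 4 applies. By the proof of Theorem 5, it suffices to compute the expectation of $V(x)$ for a given plan. We may assume $C\le n\Delta$.

Put $\bar\rho_j=\rho_j+h_j$. Let $\nu_\lambda$ be the largest number of units that the open sites with $p_i<\lambda$ can deliver to the customers with $\bar\rho_j>\lambda$. We claim that, in every realization,

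$$V(x)=\int_{-\infty}^{\infty}\nu_\lambda\,d\lambda.\tag{6}$$

Take an optimal $z$ that uses only pairs with $p_i<\bar\rho_j$. Its restriction to the pairs with $p_i<\lambda<\bar\rho_j$ delivers at most $\nu_\lambda$ units. Integrating over $\lambda$ shows that $V(x)$ is at most the integral.

Conversely, take optimal dual variables $\sigma_i,\tau_j\ge0$, so that $\sigma_i+\tau_j\ge\bar\rho_j-p_i$ for $i\in M^j$. If $i\in M^j$ and $p_i<\lambda<\bar\rho_j$, then $\lambda\le p_i+\sigma_i$ or $\lambda\ge\bar\rho_j-\tau_j$. Therefore

$$\nu_\lambda\le\sum_{i:\ p_i<\lambda\le p_i+\sigma_i}x_i\;+\sum_{j:\ \bar\rho_j-\tau_j\le\lambda<\bar\rho_j}d_j.$$

The right side integrates to $\sum x_i\sigma_i+\sum d_j\tau_j=V(x)$, which proves (6).

The integrand changes only at the $m+n$ numbers $p_i$ and $\bar\rho_j$, so it suffices to find the expectation of $\nu_\lambda$ for a fixed $\lambda$. Set the capacities of the excluded sites and the demands of the excluded customers to zero, and let $X$ be the resulting cumulative capacities, with $X_0=0$. By Lemma 1 with all $w_{ij}=1$, $\nu_\lambda$ is the maximum of $\sum_j(\beta_j-\alpha_j)$ over layouts. This maximum is attained by the familiar greedy rule (compare GLOVER, 1967):

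$$\alpha^*_j=\max(\beta^*_{j-1},X_{l_j-1}),\qquad\beta^*_j=\min(\alpha^*_j+d_j,X_{r_j}),\qquad\beta^*_0=0.$$

To verify this, consider the first entry in which an optimal layout differs from the greedy one. If it is $\alpha_j$, then $\alpha_j>\alpha_j^*$, and we subtract the difference from $\alpha_j$ and $\beta_j$. If it is $\beta_j$, then $\beta_j<\beta^*_j$, and we replace $\beta_j$ and every later entry by its maximum with $\beta_j^*$. By (R1) the result is a layout, and later customers lose only slots that $j$ gains. In both cases the layout remains optimal and agrees with the greedy one for longer.

By independence, $\beta^*_0,\beta^*_1,\dots,\beta^*_n$ is a Markov chain on $\{0,\dots,mC\}$. A forward recursion gives the distribution of each $\beta_j^*$, and hence the expectation of each $\beta_j^*-\alpha_j^*$, exactly in polynomial time. ∎

## 4. UNEQUAL CAPACITIES AND IRREGULAR SCENARIOS

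BOTH OF OUR ASSUMPTIONS are needed. The reductions in this section are from the NP-hard problem of finding a largest independent set in a graph on vertices $1,\dots,N$. They use *covering scenarios*. A covering scenario has weight one and a single customer, with zero contributions and a prohibitive penalty. It is regular, and it forces the open capacity in the customer's interval to be at least the customer's demand.

THEOREM 8. *Fix any positive integers $C<C'$. Problem PS is strongly NP-hard if each site has capacity $C$ or $C'$, even when all scenarios are covering scenarios.*

*Proof.* For each vertex, in order, place a block of four sites with capacities $C,C',C',C$. Put $K=C+C'$ and $q=m=4N$. The fixed cost of a site is $N+1$ times its capacity, reduced by one at the first site of each block.

For each block, use covering scenarios to require one unit of capacity in its first two sites, one unit in its last two sites, and $K$ units in the whole block. For each edge $vv'$ with $v<v'$, require $(v'-v)K+1$ units in the interval from the second site of block $v$ to the second site of block $v'$. Let the penalties exceed the sum of all fixed costs.

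A block that meets its own three requirements has capacity exactly $K$ only if it opens just its first and third sites, or just its second and fourth. Write $\theta_v=1$ in the former case and $\theta_v=0$ in the latter. If every block is of one of these kinds, the cost is $(N+1)NK-\sum_v\theta_v$, and the interval of edge $vv'$ has capacity

$$(v'-v)K+C'-C\theta_v-(C'-C)\theta_{v'}.$$

This meets the requirement unless $\theta_v=\theta_{v'}=1$. Any other solution that meets all requirements costs at least $(N+1)(NK+1)-N>(N+1)NK$. The minimum cost is therefore $(N+1)NK$ less the size of a largest independent set. All numbers are polynomially bounded. ∎

We return to equal capacities. A *pattern* is a list of customer intervals and rational contributions on finitely many consecutive sites, with no demands or penalties specified. Regularity depends only on the pattern of a scenario. An *obstruction* consists of a customer $j$ and sites $i_1<i_2<i_3$ in $M^j$ such that $\delta_{i_2}<\min(\delta_{i_1},\delta_{i_3})$, where either

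(O1) $\delta_i=c_{ij}$; or

(O2) for some other customer $k$ with $i_2\in M^k$, we have $\delta_i=c_{ij}-c_{ik}$ on $M^k$ and $\delta_i=+\infty$ outside $M^k$.

LEMMA 9. *Every irregular pattern contains an obstruction.*

*Proof.* Suppose there is no obstruction. The absence of (O1) gives (R3). If $l_j<l_k\le r_k<r_j$, then the sites $l_j,l_k,r_j$ form an obstruction (O2). Hence sorting on (1) gives (R1).

Suppose (R2) fails for $j<k$ at sites $i,i+1$. With $\delta$ as in (O2), this means $\delta_i<\delta_{i+1}$. If $\delta_{l_j}>\delta_i$, then $l_j,i,i+1$ form an obstruction. So $\delta_{l_j}\le\delta_i$, and in particular $l_j=l_k$.

If $r_j<r_k$, then $i,i+1,r_k$ form an obstruction with the roles of $j$ and $k$ exchanged. If $r_j=r_k$, the third entry of (1) gives $\delta_{r_k}\le\delta_{l_j}<\delta_{i+1}$. Then $r_k>i+1$, and the same three sites again form such an obstruction. Thus (R2) holds and the pattern is regular. ∎

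THEOREM 10. *Fix any irregular pattern $\Gamma$ and any common capacity $C$. Problem PS is strongly NP-hard when every scenario is either a covering scenario or has a translate of $\Gamma$ as its pattern.*

*Proof.* We may take $C=1$, since multiplying the capacity, demands and fixed costs by $C$ multiplies all profits by $C$.

Take an obstruction in $\Gamma$. Give customer $j$ demand 1, give customer $k$ demand 2 in case (O2), and give all other customers demand 0. In case (O2), let $e_i=w_{ik}$ on $M^k$ and $e_i=0$ elsewhere. In case (O1), let all $e_i=0$. Put $\varepsilon_i=w_{ij}-e_i$. By choosing first $h_k$ and then $h_j$ sufficiently large, we ensure that all $e_i\ge0$ and that

$$0<\varepsilon_{i_2}<\min(\varepsilon_{i_1},\varepsilon_{i_3}).$$

Suppose that the set $T$ of open sites consists of one or two of $i_1,i_2,i_3$. Customer $k$, if present, can use every site of $T\cap M^k$, and customer $j$ takes over the site where the gain is largest. Hence

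$$V=\sum_{i\in T}e_i+\max_{i\in T}\varepsilon_i.$$

Let exactly one of $i_1,i_2$ be open. Write $\xi=1$ if it is $i_1$ and $\xi=0$ otherwise, and let $\eta\in\{0,1\}$ indicate whether $i_3$ is open. Comparing the four cases gives

$$V=\gamma_0+\gamma_1\xi+\gamma_2\eta-\gamma\,\xi\eta,\qquad\gamma=\min(\varepsilon_{i_1},\varepsilon_{i_3})-\varepsilon_{i_2}>0,\tag{7}$$

where the coefficients depend only on $\Gamma$.

Given a graph, place two sites for each vertex. To their right, place for each edge a separate translate of $\Gamma$ followed by one extra site. Each translate carries the scenario just described, with weight one. Its sites other than $i_1,i_2,i_3$ receive prohibitive fixed costs.

From left to right, the remaining sites form pairs: one for each vertex, and the two pairs $(i_1,i_2)$ and $(i_3,\text{extra site})$ for each edge. Let $q$ be the number of pairs, and require one facility in the interval spanned by each pair. Exactly one site in each pair is then open. Let $\theta_t\in\{0,1\}$ indicate that the left site of pair $t$ is open. The two variables of an edge are the $\xi$ and $\eta$ of its translate.

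For $t<t'$, the interval from the right site of pair $t$ to the left site of pair $t'$ contains $t'-t+\theta_{t'}-\theta_t$ facilities. A covering scenario with demand $t'-t$ therefore imposes $\theta_t\le\theta_{t'}$. For each edge $vv'$, impose in this way $\theta_v\le\xi_{vv'}$ and $\theta_{v'}\le\eta_{vv'}$.

Because one site in each pair is open, nonnegative fixed costs can add any linear function of the $\theta_t$ to the profit, up to a constant. Choose them to cancel the linear terms of (7) and to add $\gamma\theta_v$ for each vertex. The profit is then a constant plus

$$\gamma\Big(\sum_v\theta_v-\sum_{vv'}\xi_{vv'}\eta_{vv'}\Big).$$

Let $U=\{v:\theta_v=1\}$. For a given $U$, the largest value of the expression in parentheses is $|U|$ less the number of edges inside $U$. Deleting one end of each such edge leaves an independent set of at least this size. The maximum over $U$ is therefore the size of a largest independent set.

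Since $\Gamma$ is fixed, the ordinary terms of the profit vary by at most a constant times the number of vertices and edges. The prohibitive costs and penalties need only exceed this amount, so all numbers are polynomially bounded. ∎

Theorem 10 applies, in particular, to two customers with intervals $\{1,2,3\}$ and $\{2\}$ and equal contributions. It also applies to a single customer whose contributions at three consecutive sites are $1,0,1$.

## 5. CONCLUSIONS

WE HAVE STUDIED capacitated location on a line when one set of facilities must serve many demand scenarios. With a common capacity and regular scenarios, the allocation in every scenario can be described by difference constraints on the same cumulative facility counts. This description yields a minimum cut formulation, a strongly polynomial algorithm, and diminishing returns in the number of facilities. It also yields an exact polynomial algorithm for bounded independent demands when contributions are returns less valley-shaped production costs. Unless P = NP, the tractable class cannot be enlarged by admitting a second capacity or the translates of any further pattern.

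For independent demands with distance-dependent regular contributions, Lemma 4 still holds, but we do not know how to evaluate the expected profit exactly in polynomial time. The complexity of that case is unresolved.
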